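\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\def\startprf{{\emph{Proof}. }}
\def\endprf{{$\hfill\square$\par\medskip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^{\sigma}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of the Stabilizability Conditions for Linear Systems Across an AWGN Block-Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This technical note gives a short proof of the condition of Su, Gupta and Chesi for mean-square stabilization of a disturbance-free linear process across an additive white Gaussian noise (AWGN) block-fading channel. The fading has finitely many states and is known at both ends. Each state has a power budget, which must be respected along almost every fading path. Necessity follows from a change of variables and the inequality $x\geq1+\log x$, with no conditional entropy or mutual information. Sufficiency follows from a classical variance recursion. The proof covers independent and irreducible Markov fading, for scalar plants and for vector plants under balanced time-division scheduling. It also yields the geometric program for the minimum average power over such budgets.
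\end{abstract}

\section{Introduction}
How good a communication link must be for an unstable plant to be stabilized through it is a basic question of networked control. Answers are available for many channel models (see, e.g., \cite{freudenberg,kumar} for AWGN channels, \cite{minero} for a digital link with a random rate, and \cite{xu1,xu2} for channels with both fading and noise).

This note concerns the block-fading channel, whose gain is held for $n$ steps at a time and is known to the transmitter and the receiver. Su, Gupta and Chesi \cite{su} found the exact stabilizability condition for this channel, and deduced that the best assignment of powers to channel states solves a geometric program. Their necessity proof, like those of \cite{minero,xu1}, propagates an averaged conditional entropy power through time. It uses the maximum entropy theorem, a conditional Jensen inequality, the chain rule for mutual information, data processing and the Gaussian capacity formula. Their sufficiency proof rests on an estimation lemma from \cite{kumar}, and their Markov case draws further on \cite{xu2} and on the theory of jump linear systems \cite{costa}. For a Gaussian source and a channel without fading, \cite[Sec.~II]{gallager} obtains the corresponding estimation bound from the rate-distortion function and Shannon's theorem on feedback capacity.

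The contribution of this note is a proof of the results of \cite{su} that replaces this machinery by one elementary lemma. We fix the fading path and treat the whole time horizon at once. After rescaling, the map from the initial state and the noise to the final state and the channel outputs preserves volume, whatever the causal encoder and controller may be. Such a map cannot reduce the mean squared norm of a standard Gaussian vector. The power budget limits the share of this norm that the outputs can carry, so the rest must remain in the state. The argument is the same in every dimension and for every fading law, and it applies to any initial state with finite differential entropy.

The ingredients are classical. Volume preservation is the geometric content of the entropy identity in the feedback converse of \cite{cover}. The step from volume to second moments is Gibbs' inequality, used as in the derivation of the second law from Jarzynski's identity \cite{jarzynski}. For a scalar Gaussian state and a constant channel, the resulting bound is the one in \cite{gallager}. The encoder is that of Elias \cite{elias}, in its familiar closed-loop form (cf.\ \cite{bansal}), and the vector controller is that of \cite{kumar} with a deadbeat gain. Everything needed from these works is proved below.

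\textbf{Notation:} The Euclidean norm is $|\cdot|$, the $i$-th unit vector is $e_i$, and $\rho(\cdot)$ is the spectral radius. Inequalities between vectors are entrywise, and logarithms are natural. For a random vector $\xi$ with density $p$, we write $h(\xi)=-\E[\log p(\xi)]$.

\section{Problem Formulation}
Following \cite{su}, consider the process
\begin{equation}
Z(k+1)=AZ(k)+BU(k),\label{eq:plant}
\end{equation}
with $Z(k)\in\R^l$, $U(k)\in\R$ and $(A,B)$ controllable. The matrix $A$ is in real Jordan form. Its eigenvalues $\lambda_1,\ldots,\lambda_l$, listed in the order of the coordinates, satisfy $|\lambda_i|\geq1$. The components of $Z(0)$ have given means and given positive variances.

The channel is $Y(k)=g(k)X(k)+W(k)$, where the $W(k)$ are independent centered Gaussian variables of variance $N>0$. Block $j$ consists of the times $jn\leq k<(j+1)n$. In this block $g(k)=g_{\sigma(j)}$, where $\sigma(j)\in\{1,\ldots,m\}$ is the channel state. Zero gains are allowed. The initial state, the noise and the fading path $\sigma=(\sigma(0),\sigma(1),\ldots)$ are mutually independent.

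Both ends know the present and past channel states. Apart from these, $X(k)$ may be any Borel function of $Z(0),\ldots,Z(k)$ and of the earlier controls and channel outputs, and $U(k)$ may be any Borel function of $Y(0),\ldots,Y(k)$.

Let $\Es$ denote expectation over $Z(0)$ and the noise, with the fading path held fixed. Given budgets $P_1,\ldots,P_m\geq0$, the power constraint is
\begin{equation}
\frac1n\sum_{k=jn}^{(j+1)n-1}\Es[X^2(k)]\leq P_{\sigma(j)}\label{eq:power}
\end{equation}
for all $j$ and almost every $\sigma$. The conditioning is left implicit in \cite{su}; Remark~\ref{rem:power} and Example~\ref{ex:power} discuss the other possible readings.

The process is \emph{mean-square stabilizable} if some encoder and controller meet the power constraint and give $\E|Z(k)|^2\to0$ for every initial law with the given means and variances. Our necessity proofs use only one such law. It can be any law with finite differential entropy, for instance a Gaussian one.

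All of those proofs come from the following result.

\begin{lem}\label{lem:volume}
Suppose that $h(Z(0))$ is finite, and let $\kappa=e^{2h(Z(0))/l}/(2\pi e)$. Fix an encoder, a controller, a fading path and a time $t\geq1$. If $v_0,\ldots,v_{t-1}>0$ satisfy
\begin{equation}
\sum_{k<t}\frac{\Es[Y^2(k)]}{v_k}\leq t,\label{eq:outputs}
\end{equation}
then $\Es|Z(t)|^2\geq lu$, where
\begin{equation}
u=\kappa\Bigl(|\det A|^{2t}\prod_{k<t}\frac{N}{v_k}\Bigr)^{1/l}.\label{eq:u}
\end{equation}
\end{lem}
\startprf
Put $d=l+t$ and define two random vectors in $\R^d$,
\begin{align*}
\xi&=\Bigl(\frac{Z(0)}{\sqrt\kappa},\frac{W(0)}{\sqrt N},\ldots,\frac{W(t-1)}{\sqrt N}\Bigr),\\
\eta&=\Bigl(\frac{Z(t)}{\sqrt u},\frac{Y(0)}{\sqrt{v_0}},\ldots,\frac{Y(t-1)}{\sqrt{v_{t-1}}}\Bigr).
\end{align*}
The closed loop defines a map $T$ of $\R^d$ with $\eta=T(\xi)$.

First, $T$ preserves volume. By \eqref{eq:plant}, $Z(k)-A^kZ(0)$ is a function of $Y(0),\ldots,Y(k-1)$, so $X(k)$ is a function of these outputs and $Z(0)$. Start from $(Z(0),W(0),\ldots,W(t-1))$ and, for $k=0,\ldots,t-1$ in turn, overwrite $W(k)$ by $Y(k)$. Each step translates one coordinate by a function of the others, which preserves Lebesgue measure by Fubini's theorem. Then overwrite $Z(0)$ by $Z(t)$. This is multiplication by $A^t$ followed by another such translation, so it multiplies volume by $|\det A|^t$. By \eqref{eq:u}, the scalings in $\xi$ and $\eta$ cancel this factor.

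Second, let $\gamma(x)=(2\pi)^{-d/2}e^{-|x|^2/2}$ and let $p$ be the density of $\xi$. The choice of $\kappa$ makes $h(\xi)=\frac d2\log(2\pi e)$. We may assume $\Es|Z(t)|^2<\infty$, so that $\Es|\eta|^2<\infty$. Since $x\geq1+\log x$ for $x>0$,
\begin{align*}
1=\int\gamma(T(x))\,dx&\geq\Es\Bigl[\frac{\gamma(\eta)}{p(\xi)}\Bigr]\\
&\geq1+\Es[\log\gamma(\eta)]+h(\xi)\\
&=1+\tfrac12\bigl(d-\Es|\eta|^2\bigr).
\end{align*}
Thus $\Es|\eta|^2\geq l+t$. By \eqref{eq:outputs}, the last $t$ coordinates contribute at most $t$, and hence $\Es|Z(t)|^2/u\geq l$.
\endprf

\section{The i.i.d.\ Case}\label{sec:iid}
Throughout this section the channel states are independent and identically distributed (i.i.d.). Scalar plants are treated first.

\subsection{Scalar systems}
Let $|\lambda|>1$ and
\begin{equation}
Z(k+1)=\lambda Z(k)+U(k).\label{eq:scalar}
\end{equation}
The next statement is Theorem~1 of \cite{su}.

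\begin{thm}\label{thm:scalar}
Under the power constraint \eqref{eq:power}, a necessary and sufficient condition for mean-square stabilizability of \eqref{eq:scalar} is
\begin{equation}
\log|\lambda|<-\frac1{2n}\log\E\Bigl[\Bigl(\frac{N}{g_{\sigma(0)}^2P_{\sigma(0)}+N}\Bigr)^n\Bigr].\label{eq:cond1}
\end{equation}
\end{thm}
\startprf
Define
\begin{equation}
a_s=\lambda^{2n}\Bigl(\frac{N}{g_s^2P_s+N}\Bigr)^n,\qquad
\Pi_J=\prod_{j<J}a_{\sigma(j)}.\label{eq:Pi}
\end{equation}
Then $\E[\Pi_J]=(\E[a_{\sigma(0)}])^J$, and \eqref{eq:cond1} says that $\E[a_{\sigma(0)}]<1$.

``$\Leftarrow$'' Write $g$ and $P$ for the gain and the budget at time $k$. Starting from $\alpha(0)=\E[Z^2(0)]>0$, both ends compute
\begin{equation}
\alpha(k+1)=\frac{\lambda^2N\alpha(k)}{g^2P+N},\qquad
c(k)=\frac{g\sqrt{P\alpha(k)}}{g^2P+N}.\label{eq:alpha}
\end{equation}
Take $X(k)=\sqrt{P/\alpha(k)}\,Z(k)$ and $U(k)=-\lambda c(k)Y(k)$. The closed loop is
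\begin{equation}
Z(k+1)=\lambda\,\frac{NZ(k)-g\sqrt{P\alpha(k)}\,W(k)}{g^2P+N}.\label{eq:loop}
\end{equation}
On a fixed fading path, $W(k)$ is centered and independent of $Z(k)$. Squaring \eqref{eq:loop} therefore gives $\Es[Z^2(k)]=\alpha(k)$ by induction. Hence $\Es[X^2(k)]=P$, and for $k$ in block $J$,
\begin{equation}
\E[Z^2(k)]\leq\lambda^{2n}\alpha(0)\,\E[\Pi_J].\label{eq:upper1}
\end{equation}
This tends to zero under \eqref{eq:cond1}.

``$\Rightarrow$'' For $k$ in block $j$, let $v_k=g_{\sigma(j)}^2P_{\sigma(j)}+N$. On a fixed fading path, $W(k)$ is independent of $X(k)$, so $\Es[Y^2(k)]=g^2(k)\Es[X^2(k)]+N$. Thus \eqref{eq:power} implies \eqref{eq:outputs} for $t=Jn$, and Lemma~\ref{lem:volume} gives
\begin{equation}
\Es[Z^2(Jn)]\geq\kappa\,\Pi_J.\label{eq:lower1}
\end{equation}
Averaging over $\sigma$, we see that stability forces $\E[\Pi_J]\to0$, which is \eqref{eq:cond1}.
\endprf

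\begin{rem}\label{rem:power}
The necessity proof in \cite{su} applies the budget conditionally on the fading history and also on past channel outputs. That constraint implies \eqref{eq:power}, so our necessity proof covers it. For a known initial law, sufficiency holds under it as well. In the definitions of $X(k)$ and $c(k)$, replace $\alpha(k)$ by $\Es[Z^2(k)\mid Y(0),\ldots,Y(k-1)]$, and send zero if this vanishes. Squaring \eqref{eq:loop} conditionally on these outputs gives the same values of $\Es[Z^2(k)]$ as before.
\end{rem}

On the other hand, the condition is no longer necessary if the budget is imposed conditionally on the current channel state alone.

\begin{exmp}\label{ex:power}
Let $N=1$ and $n=2$, with equally likely gains $g_1=0$, $g_2=1$ and budgets $P_1=0$, $P_2=3$. For $\lambda^4=32/17$ we have $\E[a_{\sigma(0)}]=1$, so \eqref{eq:cond1} fails. Run the scheme above with one change: in an odd-numbered block with state $2$, use power $4$ if the preceding state was $1$, and power $2$ otherwise. The mean power in state $2$ is still $3$. However, each pair of blocks multiplies $\E[Z^2]$ by
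\[
\frac{\lambda^8}{4}\Bigl(1+\frac1{25}+\frac1{16}+\frac1{144}\Bigr)<0.99,
\]
so the loop is mean-square stable.
\end{exmp}

\subsection{Vector systems}
For the plant \eqref{eq:plant} we use the time-division multiple access (TDMA) setting of \cite{su}. Assume that $l$ divides $n$, and cut each block into $l$ slots of length $n/l$. In place of \eqref{eq:power}, the average of $\Es[X^2(k)]$ over slot $i$ of a block with state $s$ must be at most $P_{s,i}$. Write $\bar P_{s,i}=g_s^2P_{s,i}+N$. As in \cite{su}, the budgets are required to be \emph{balanced}:
\begin{equation}
\frac{|\lambda_1|^{2l}}{\bar P_{s,1}}=\cdots=\frac{|\lambda_l|^{2l}}{\bar P_{s,l}},\qquad s=1,\ldots,m.\label{eq:balance}
\end{equation}
The next statement is Theorem~2 of \cite{su}.

\begin{thm}\label{thm:vector}
Under TDMA budgets satisfying \eqref{eq:balance}, a necessary and sufficient condition for mean-square stabilizability of \eqref{eq:plant} is
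\begin{equation}
\sum_{i=1}^l\log|\lambda_i|<-\frac l{2n}\log\E\Bigl[\prod_{i=1}^l\Bigl(\frac N{\bar P_{\sigma(0),i}}\Bigr)^{n/l^2}\Bigr].\label{eq:cond2}
\end{equation}
\end{thm}
\startprf
Define $\Pi_J$ as in \eqref{eq:Pi}, now with
\begin{equation}
a_s=|\det A|^{2n/l}\prod_{i=1}^l\Bigl(\frac N{\bar P_{s,i}}\Bigr)^{n/l^2}.\label{eq:a}
\end{equation}
Again \eqref{eq:cond2} says that $\E[a_{\sigma(0)}]<1$. By \eqref{eq:balance}, $a_s$ is the geometric mean of $l$ equal numbers, namely
\begin{equation}
a_s=|\lambda_i|^{2n}(N/\bar P_{s,i})^{n/l},\qquad i=1,\ldots,l.\label{eq:ai}
\end{equation}

``$\Leftarrow$'' Let $\epsilon(0)=Z(0)$. During slot $i$, apply the scalar scheme with $\lambda=1$ to the coordinate $\epsilon_i$ and leave the other coordinates unchanged. That is, send $\sqrt{P/\alpha_i(k)}\,\epsilon_i(k)$ with $\alpha_i(k)=\Es[\epsilon_i^2(k)]$, and subtract $c(k)Y(k)$ from $\epsilon_i(k)$. This meets the budgets. By \eqref{eq:alpha} and \eqref{eq:ai}, $\alpha_i$ is nonincreasing and
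\[
|\lambda_i|^{2Jn}\alpha_i(Jn)=\alpha_i(0)\Pi_J.
\]
The Jordan form gives $|A^ke_i|\leq C(k+1)^{l-1}|\lambda_i|^k$ for a constant $C$. Hence there is a constant $C'$ such that, for $k$ in block $J$,
\begin{equation}
\E|A^k\epsilon(k)|^2\leq C'(J+1)^{2l-2}\,\E[\Pi_J].\label{eq:upper2}
\end{equation}
This tends to zero under \eqref{eq:cond2}.

The controller knows $Z(0)-\epsilon(k)$ and $Z(k)-A^kZ(0)$, so it knows $Z(k)-A^k\epsilon(k)$. By controllability, choose $K$ so that $F=A+BK$ satisfies $F^l=0$, and set $U(k)=K(Z(k)-A^k\epsilon(k))$. Then $Z(k+1)=FZ(k)-BKA^k\epsilon(k)$, so for $k\geq l$,
\[
Z(k)=-\sum_{r=1}^{l}F^{r-1}BK\,A^{k-r}\epsilon(k-r).
\]
Each of these $l$ terms tends to zero in mean square.

``$\Rightarrow$'' For $k$ in slot $i$ of block $j$, let $v_k=\bar P_{\sigma(j),i}$. As in the scalar case, the budgets imply \eqref{eq:outputs} for $t=Jn$, whatever is sent in the slots. Lemma~\ref{lem:volume} gives
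\begin{equation}
\Es|Z(Jn)|^2\geq l\kappa\,\Pi_J.\label{eq:lower2}
\end{equation}
Thus stability forces $\E[\Pi_J]\to0$, which is \eqref{eq:cond2}.
\endprf

\section{The Markov Chain Case}
Now let $\sigma$ be an irreducible Markov chain with transition matrix $Q=[q_{rs}]$ and any initial distribution $\mu$. The scalar plant is included as the case $l=1$, $P_{s,1}=P_s$, in which \eqref{eq:balance} is vacuous. We use the Perron--Frobenius theorem \cite[Thm.~8.4.4]{horn}: an irreducible nonnegative matrix $M$ has strictly positive left and right eigenvectors for the eigenvalue $\rho(M)$. The next statement combines Corollaries~1 and~2 of \cite{su}.

\begin{cor}\label{cor:markov}
Let $D$ be the diagonal matrix with entries $D_{ss}=\prod_{i=1}^l(N/\bar P_{s,i})^{n/l^2}$. Under TDMA budgets satisfying \eqref{eq:balance}, a necessary and sufficient condition for mean-square stabilizability of \eqref{eq:plant} is
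\begin{equation}
|\det A|^{2n/l}\rho(Q^TD)<1.\label{eq:cond3}
\end{equation}
For \eqref{eq:scalar} under \eqref{eq:power}, this reads $\lambda^{2n}\rho(Q^TD)<1$.
\end{cor}
\startprf
Let $G=\operatorname{diag}(a_1,\ldots,a_m)$ with $a_s$ as in \eqref{eq:a}. The left side of \eqref{eq:cond3} equals $\theta=\rho(GQ)$. Summing over fading paths gives $\E[\Pi_J]=\mu^T(GQ)^J\mathbf 1$, where $\mathbf 1$ is the all-ones vector. This vector lies between two positive multiples of a positive right eigenvector of $GQ$ for $\theta$. Hence there are $c_1,c_2>0$ with
\[
c_1\theta^J\leq\E[\Pi_J]\leq c_2\theta^J\quad\text{for all }J.
\]
The bounds \eqref{eq:upper2} and \eqref{eq:lower2} were derived without using the law of $\sigma$. By the first, the scheme of Theorem~\ref{thm:vector} is stabilizing if $\theta<1$. By the second, no scheme is stabilizing if $\theta\geq1$.
\endprf

\section{Minimum Average Transmit Power}
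Let $\pi$ be the stationary distribution of the chain. The i.i.d.\ case is included by discarding states of probability zero and taking every row of $Q$ equal to $\pi^T$. The schemes above use their budgets exactly, so their long-run average power is $\frac1l\sum_{s,i}\pi_sP_{s,i}$. Let $P^*$ be the infimum of this quantity over the balanced budgets that permit stabilization, with $\inf\emptyset=\infty$. The next statement combines Theorem~3 and Corollary~3 of \cite{su}.

\begin{thm}\label{thm:gp}
The value $P^*$ is the infimum of
\begin{equation}
\sum_{s:\,g_s\neq0}\ \sum_{i=1}^l\frac{\pi_s}{lg_s^2}\,(\bar P_{s,i}-N)\label{eq:objective}
\end{equation}
over all $V_s>0$ and $\bar P_{s,i}\geq N$, with $\bar P_{s,i}=N$ when $g_s=0$, that satisfy \eqref{eq:balance} and, for every $s$,
\begin{equation}
|\lambda_1|^{2n}N^{n/l}\bar P_{s,1}^{-n/l}\,V_s^{-1}\sum_{r=1}^mq_{rs}V_r<1.\label{eq:gp}
\end{equation}
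Up to an additive constant in the objective, this is a geometric program.
\end{thm}
\startprf
Power spent in a state with zero gain has no effect and may be set to zero. The average power is then \eqref{eq:objective}. Let $M=GQ^T$, so that $\rho(M)=\theta$. By \eqref{eq:ai}, the inequalities \eqref{eq:gp} say that $MV<V$. In view of Corollary~\ref{cor:markov}, it remains to show that such a $V>0$ exists exactly when $\theta<1$.

If $\theta<1$, take a positive right eigenvector of $M$ for $\theta$. Conversely, multiplying $MV<V$ by a positive left eigenvector $y^T$ for $\theta$ gives $\theta\,y^TV<y^TV$, so $\theta<1$.

Finally, the inequality constraints and the nonconstant part of the objective are posynomial, and the equality constraints are monomial.
\endprf

\begin{rem}
The infimum $P^*$ is taken over budgets that depend on the current channel state only and, for $l>1$, over balanced TDMA budgets. It need not be the infimum over all power policies. In Example~\ref{ex:power} we have $P^*=3/2$. The history-dependent scheme given there has average power $3/2$, and it remains stabilizing when its positive powers are slightly reduced.
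\end{rem}

\section{Conclusion}
We have reproved the stabilizability conditions of \cite{su}, and the resulting geometric program, for state-dependent budgets imposed along the fading path. Volume preservation bounds the second moment of the state from below by a product of per-block factors, and a linear scheme stabilizes the plant whenever the mean of that product decays geometrically. The fading law is needed only to compute this mean.

\end{document}
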